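# A Sharp Threshold for Estimating the Uncertainty of False Discovery Proportion for Dependent $t$-Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When many correlated hypotheses are tested, the false discovery proportion (FDP) can be far from its mean, and it has been recommended that its variance be reported. Existing formulas for this variance involve all signal strengths and all pairwise correlations, and it has remained unclear whether the variance can be learned from the data. We answer this question for $p$ dependent $t$-tests based on $n$ normal observations. Over a class of models with unknown signals and an unstructured correlation matrix that has no dominant eigenvalue, the variance of FDP can be estimated with vanishing relative error if and only if $\log p=o(n)$. The estimator needs no sparsity or factor structure. Beyond the threshold, every estimator fails, even when all correlations are polynomially small. If a dominant eigenvalue is allowed, every estimator fails even when the covariance matrix is known. By contrast, the FDP of the Benjamini–Hochberg procedure obeys a studentized central limit theorem as soon as $n\to\infty$, however large $p$ is.

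## 1 Introduction

The outcome of a large-scale multiple testing procedure is usually judged by its false discovery proportion (FDP), the fraction of the rejected hypotheses that are true. The false discovery rate (FDR) of Benjamini and Hochberg (1995) is the mean of this fraction. For correlated tests the mean is an incomplete summary, because correlation can greatly increase the spread of FDP.

Owen (2005) expressed the variance of the number of false discoveries through pairwise correlations. Efron (2007, 2010) and Schwartzman and Lin (2011) developed approximations based on moments of the correlations. Delattre and Roquain (2016) and Kluger and Owen (2021) proved central limit theorems for FDP, with variances that depend on the population parameters. Fan et al. (2012) approximated FDP through principal factors, and Fan and Han (2017) allowed an unknown covariance matrix that can be estimated accurately. Other work gives permutation upper bounds for FDP (Hemerik and Goeman, 2018), controls FDP to first order (Zheng et al., 2026), or studies its mean under arbitrary Gaussian dependence (Dobriban, 2026; Wei, 2026).

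The closest works are Mei et al. (2022) and Mei and Jiang (2022), which derived the asymptotic variance of FDP for weakly dependent $z$-tests and $t$-tests. The second paper examined plug-in estimators by simulation. It observed that errors in the estimated correlations may accumulate, and left the search for better methods open. To our knowledge, neither a consistent estimator nor a lower bound has been available when the signals and an unstructured covariance matrix are both unknown.

In this article, we determine when the variance of FDP can be estimated. We first construct an estimator that is consistent when $\log p=o(n)$. We then prove that this condition is necessary. Finally, we show that the restriction on $p$ disappears for the Benjamini–Hochberg procedure. All proofs are in the Appendix.

## 2 Existing Results

We observe $n$ independent copies of a $p$-variate normal vector with means $\mu_j$, standard deviations $\sigma_j>0$ and correlation matrix $\Sigma=(\sigma_{jk})$, all unknown. Limits are taken as $p\to\infty$, with $n=n_p\ge2$. Put $\nu=n-1$ and $\theta_j=\sqrt n\,\mu_j/\sigma_j$. The sets $\mathcal H_0=\{j:\theta_j=0\}$ and $\mathcal H_1=\{j:\theta_j\neq0\}$ have sizes $p_0$ and $p_1$.

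Fix $t\in(0,1)$, and let $q$ and $z$ be the upper $t/2$ quantiles of the $t_\nu$ and standard normal distributions. With $T_j=\sqrt n\,\bar X_j/\hat\sigma_j$ and $t_j=1(|T_j|\ge q)$, define
$$V=V(t)=\sum_{j\in\mathcal H_0}t_j,\qquad R=R(t)=\sum_{j=1}^pt_j,\qquad \mathrm{FDP}(t)=\frac{V}{R\vee1}.$$
The power function is
$$\xi(\theta)=E\{\Phi(\theta-qs)+\Phi(-\theta-qs)\}\ge t,\qquad \nu s^2\sim\chi^2_\nu .$$
Write
$$\gamma=EV/ER,\qquad L=V-\gamma R,\qquad v=\mathrm{Var}(L).$$

Mei and Jiang (2022) work under the weak dependence condition
$$p^{-2}\sum_{j,k}|\sigma_{jk}|=O(p^{-\delta})\quad\text{for some }\delta>0. \tag{1}$$
Under further conditions on the signals and on sums of $\sigma_{jk}^2$ and $\sigma_{jk}^4$, they obtain
$$\mathrm{Var}\{\mathrm{FDP}(t)\}=\{1+o(1)\}\,v/(ER)^2. \tag{2}$$

Formula (2) is difficult to use when $p\gg n$. The sample correlation matrix $(r_{jk})$ has rank at most $\nu$, so $\sum r_{jk}^2\ge p^2/\nu$ even if $\Sigma=I$. On the other hand, correlations far below the sampling error $n^{-1/2}$ can account for most of $v$, so they cannot be discarded. Finally, each $\theta_j$ is observed with an error of order one.

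## 3 Estimating the Uncertainty of FDP for Dependent $t$-Tests

### 3.1 Theoretical results

Let $\lambda$ be the largest eigenvalue of $\Sigma$, and let $F^2=\sum_{j,k}\sigma_{jk}^2$. Fix $\theta_*>0$ and $0<c_0\le t(1-t)/20$. Denote by $\mathcal P(\varepsilon)$ the set of parameters that satisfy:

- **(C1)** $\lambda\le\varepsilon F$;
- **(C2)** $p_0\ge c_0p$, and $|\theta_j|\ge\theta_*$ for all $j\in\mathcal H_1$;
- **(C3)** $v\ge c_0F^2$.

Condition (C1) excludes a dominant eigenvalue. It holds whenever $\lambda\le\varepsilon\sqrt p$, and it allows dense, singular and locally strong correlation. For $\varepsilon=p^{-\delta}$ with $\delta>0$, it implies (1). Condition (C2) separates the signals from zero by an arbitrarily small constant, so individual signals need not be detectable.

Condition (C3) prevents cancellation between $V$ and $\gamma R$. Mei and Jiang (2022) use their conditions to derive a lower bound of the same kind. For example, if $\xi''(\theta_j)\le0$ on $\mathcal H_1$, the quadratic Hermite term of $L$ gives
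$$v\ge\tfrac12(1-\gamma)^2\xi''(0)^2\sum_{j,k\in\mathcal H_0}\sigma_{jk}^2 .$$
Then (C3) holds for some $c_0$ if $\gamma$ stays away from one and the null pairs carry a fixed share of $F^2$.

We call the variance of FDP *estimable* over $\mathcal P(\varepsilon_p)$ if there are statistics $\widehat{\mathrm{Var}}$ such that, for every $x>0$,
$$\sup_{\mathcal P(\varepsilon_p)}P\left(\left|\frac{\widehat{\mathrm{Var}}}{\mathrm{Var}\{\mathrm{FDP}(t)\}}-1\right|>x\right)\to0 .$$

**Theorem 1.** *For $0\le\delta<1/2$, the variance of FDP is estimable over $\mathcal P(p^{-\delta})$ if and only if $\delta>0$ and $\log p=o(n)$. More precisely:*

*(a) If $\varepsilon_p\le(\log p)^{-4}$ and $\log p=o(n)$, it is estimable over $\mathcal P(\varepsilon_p)$, by the estimator (8) below.*

*(b) If $\varepsilon_p\ge p^{-\delta}$ for some $\delta<1/2$ and $\limsup(\log p)/n>0$, it is not estimable over $\mathcal P(\varepsilon_p)$.*

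*(c) If $\limsup\varepsilon_p>0$, it is not estimable over $\mathcal P(\varepsilon_p)$ for any sequence $n_p$, even if the covariance matrix is given.*

The restriction $\delta<1/2$ loses nothing of interest, since $\lambda/F>p^{-1/2}$ unless $\Sigma=I$. The examples in (b) have bounded effect sizes $\mu_j/\sigma_j$ and off-diagonal correlations $O(p^{-4/5})$. The examples in both (b) and (c) satisfy the conditions of Mei and Jiang (2022, Theorem 2). Thus the variance formula can be valid while its value cannot be learned.

The proof uses the following version of (2).

**Proposition 1.** *If (C3) holds and $\lambda=o(p)$, then (2) holds. If also $\lambda=o(F)$, then $\mathrm{FDP}(t)$, standardized by its mean and variance, converges in law to $N(0,1)$.*

Together with Theorem 1(a), this gives a data-driven standard error.

**Corollary 1.** *Under the assumptions of Theorem 1(a), along any sequence of parameters in $\mathcal P(\varepsilon_p)$,*
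$$\frac{\mathrm{FDP}(t)-\mathrm{FDR}(t)}{\widehat{\mathrm{Var}}^{1/2}}\xrightarrow{d}N(0,1).$$

### 3.2 Constructing the estimator

Let $\mathcal C$ be the space of continuous functions on $\mathbb R^2\times[-1,1]$ that vanish at infinity. With $b=\xi'$, define
$$B=\sum_{j,k}\sigma_{jk}b(\theta_j)b(\theta_k),\qquad \mathcal S(h)=\sum_{j,k}\sigma_{jk}^2\,h(\theta_j,\theta_k,\sigma_{jk}),\quad h\in\mathcal C .$$
Put $\xi_\infty(\theta)=\Phi(\theta-z)+\Phi(-\theta-z)$ and $\omega(\theta)=(1-|\theta|/\theta_*)_+$, and let
$$h_0(\theta,\theta',\rho)=\sum_{m\ge2}\frac{\rho^{m-2}}{m!}\xi_\infty^{(m)}(\theta)\xi_\infty^{(m)}(\theta'),\qquad h_1=\omega(\theta)h_0,\qquad h_2=\omega(\theta)\omega(\theta')h_0 .$$
We will show that, as $n\to\infty$,
$$v=\gamma^2\{B+\mathcal S(h_0)\}-2\gamma\mathcal S(h_1)+\mathcal S(h_2)+o(F^2). \tag{3}$$

**The quadratic terms.** Let $U_{ij}$, $1\le i\le\nu$, be the orthonormal Helmert contrasts of variable $j$, divided by $\hat\sigma_j$. Let $(Z,Z')$ be standard bivariate normal with correlation $\rho$. Consider first
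$$h(\theta,\theta',\rho)=\rho^{m-2}E\{f(\theta+Z)g(\theta'+Z')\},\qquad f,g\in C_c^\infty(\mathbb R),\quad m\ge2. \tag{4}$$
Take $\lfloor\nu/m\rfloor$ disjoint sets $I\subset\{1,\dots,\nu\}$ of size $m$, and set
$$\hat{\mathcal S}(h)=\frac1{\lfloor\nu/m\rfloor}\sum_IA_I(f)A_I(g),\qquad A_I(f)=\sum_jf(T_j)\prod_{i\in I}U_{ij}. \tag{5}$$
Linear combinations of the functions (4) are dense in $\mathcal C$. Lemma 3 uses this to extend $\hat{\mathcal S}$ to all of $\mathcal C$, and it supplies an estimator $\hat p_0$ in the same way. The construction combines deconvolution, as in Jin (2008), with the direct estimation of sums of squared covariances, as in Chen and Qin (2010).

**The linear term.** The term $B$ is harder. Its summands have both signs, and $\sum|\sigma_{jk}|$ can exceed $v$ by a power of $p$. We therefore need a proxy for $b(\theta_j)$ whose bias is polynomially small in $p$, although $n$ may be barely larger than $\log p$.

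Let $\mathcal K$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $K=5\sqrt{\log p}$ and
$$\psi(x)=K\int_0^1\big[\mathcal K\{K(x-qy)\}-\mathcal K\{K(x+qy)\}\big]\,\nu y^{\nu-1}\,dy. \tag{6}$$
The weight $\nu y^{\nu-1}$ exactly removes the bias caused by studentization. Fix a smooth function $\eta$ with $\eta(r)=r$ for $|r|\le1/2$ and $\eta(r)=0$ for $|r|\ge3/4$, and let
$$Q=\sum_{j,k}\psi(T_j)\psi(T_k)\eta(r_{jk}). \tag{7}$$
With $\phi_\rho$ the density of $(Z,Z')$, define
$$\Gamma(\theta,\theta',\rho)=\sum_{a,a'=\pm1}aa'\phi_\rho(az-\theta,a'z-\theta'),\qquad h_3=\frac{\eta(\rho)\Gamma(\theta,\theta',\rho)-\rho\,\Gamma(\theta,\theta',0)}{\rho^2}.$$
The function $h_3$ extends by continuity to an element of $\mathcal C$, and $Q$ estimates $B+\mathcal S(h_3)$. With $\hat\gamma=t\hat p_0/(R\vee1)$, our estimator is
$$\widehat{\mathrm{Var}}=\frac{\hat v\vee1}{(R\vee1)^2},\qquad \hat v=\hat\gamma^2\{Q+\hat{\mathcal S}(h_0-h_3)\}-2\hat\gamma\hat{\mathcal S}(h_1)+\hat{\mathcal S}(h_2). \tag{8}$$

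The threshold has a simple explanation. Removing the bias requires frequencies up to $K\asymp\sqrt{\log p}$, and these produce a relative error of order $K/\sqrt n$ in $Q$. Theorem 1(b) shows that no other method extends the range of consistency.

### 3.3 The Benjamini–Hochberg threshold

At level $\alpha\in(0,1)$, the Benjamini–Hochberg procedure uses the threshold $\hat t=\max\{x\in[0,1]:\alpha R(x)\ge px\}$. To first order, its FDP fluctuates only through the null tests (Neuvial, 2008; Delattre and Roquain, 2016). Since $b(0)=0$, the term $B$ then drops out.

**Theorem 2.** *Assume (C1) with $\varepsilon=(\log p)^{-4}$, (C2), and $\sum_{j,k\in\mathcal H_0}\sigma_{jk}^2\ge c_0F^2$. Assume also that the procedure has nontrivial power, in the sense that $\alpha ER(x_0)\ge(x_0+c_0)p$ for a fixed $x_0\in(0,1)$. There is a statistic $\hat\sigma_V$ such that, if $n\to\infty$ at any rate,*
$$\frac{R(\hat t)}{\hat\sigma_V}\left\{\mathrm{FDP}(\hat t)-\frac{\alpha p_0}{p}\right\}\xrightarrow{d}N(0,1).$$

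The statistic $\hat\sigma_V^2$ is $\hat{\mathcal S}(h_2)\vee1$, computed at a grid point near $\hat t$. In particular, $\alpha+x\hat\sigma_V/R(\hat t)$ is an upper bound for the realized FDP with asymptotic probability at least $\Phi(x)$.

## 4 Discussion

Errors in the $p^2$ sample correlations need not accumulate. The part of the variance that is quadratic in the correlations can be estimated with no relation between $n$ and $p$. The obstacle is the linear part, which measures how the signals align with the correlations, and it sets the threshold at $\log p\asymp n$.

Several questions remain. Parts (a) and (c) of Theorem 1 leave a logarithmic gap in the eigenvalue condition. Our estimator contains a slowly increasing approximation index, and we have not studied its finite-sample tuning. Corollary 1 measures the spread of FDP around FDR, but does not estimate FDR to the same accuracy. It would also be useful to treat non-normal observations.

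# Appendix

## A Notation

After the Helmert transformation and division by $\sigma_j$, variable $j$ yields $Y_j=\theta_j+Z_j$ and $W_j=(W_{1j},\dots,W_{\nu j})$. We may write $\zeta_j=(Z_j,W_j)=Ga_j$, where $G$ is a standard normal $n\times p$ matrix and $\langle a_j,a_k\rangle=\sigma_{jk}$. With $s_j=|W_j|/\sqrt\nu$,
$$T_j=Y_j/s_j,\qquad U_{ij}=W_{ij}/s_j,\qquad r_{jk}=\nu^{-1}\sum_iU_{ij}U_{ik}.$$
We drop the index $j$ for a generic variable. Positive constants $c,C$ do not depend on $n$, $p$ or the parameters, and all $o(\cdot)$ terms are uniform in the parameters. Note that $q$ is bounded above and away from zero uniformly in $\nu$.

Let $d_j=\sum_k\sigma_{jk}^2=(\Sigma^2)_{jj}$. Since $\Sigma^2\preceq\lambda\Sigma$,
$$d_j\le\lambda,\qquad p\le F^2\le\lambda p,\qquad\sum_jd_j^2\le\lambda F^2. \tag{9}$$
In particular, (C1) gives $\lambda\le\varepsilon^2p$.

Write $f^{[m]}$ for the Hermite component of degree $m$ of a square-integrable function $f$. Mehler's formula states that
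$$E\{f(\zeta_j)g(\zeta_k)\}=\sum_{m\ge0}\sigma_{jk}^m\langle f^{[m]},g^{[m]}\rangle. \tag{10}$$
By (9), every matrix $(\sigma_{jk}^m)$ with $m\ge1$ has operator norm at most $\lambda$. Hence
$$\mathrm{Var}\sum_jf_j(\zeta_j)\le\lambda p\max_j\|f_j\|_2^2. \tag{11}$$
If $f_j^{[0]}=f_j^{[1]}=0$ for all $j$, then (10) also gives
$$\Big\|\sum_jf_j(\zeta_j)\Big\|_2\le F\max_j\|f_j\|_2. \tag{12}$$

For a function $A$ of $(\zeta_1,\dots,\zeta_p)$, the chain rule gives
$$|\nabla_GA|^2\le\lambda\sum_j|\nabla_{\zeta_j}A|^2,\qquad \Big\|\nabla_G^2\sum_jf_j(\zeta_j)\Big\|_{op}\le\lambda\max_j\|\nabla^2f_j(\zeta_j)\|_{op}. \tag{13}$$
We use the Gaussian Poincaré inequality $\mathrm{Var}A\le E|\nabla_GA|^2$ and the standard bounds
$$P(|s-1|>1/2)+P(|r_{jk}-\sigma_{jk}|>1/8)\le Ce^{-c\nu}. \tag{14}$$
The Ornstein–Uhlenbeck operator is $\mathsf O_uf=\sum_me^{-mu}f^{[m]}$.

## B Lemmas

The first lemma is a form of the second-order Poincaré inequality of Chatterjee (2009) and Nourdin et al. (2009).

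**Lemma 1.** *Let $A=A(G)$ be centered, with $A$ and its first two weak derivatives in $L^4$. Put $\sigma^2=EA^2$, $\Lambda=(E\|\nabla^2A\|_{op}^4)^{1/4}$ and $\Delta=2\Lambda(\|\nabla A\|_2+2\Lambda)$. Then*
$$|EA^4-3\sigma^4|\le9\Delta(\sigma^2+\Delta).$$
*If $\sigma>0$, the Wasserstein distance from $A/\sigma$ to $N(0,1)$ is at most $\Delta/\sigma^2$.*

*Proof.* Let $\tau=\int_0^\infty e^{-u}\langle\nabla A,\mathsf O_u\nabla A\rangle\,du$. Gaussian integration by parts gives $E\{Af(A)\}=E\{\tau f'(A)\}$, and so $E\tau=\sigma^2$.

The Poincaré inequality for $|\nabla A|^2$ yields $\|\nabla A\|_4^4\le\|\nabla A\|_2^4+4\Lambda^2\|\nabla A\|_4^2$. Thus $\|\nabla A\|_4\le\|\nabla A\|_2+2\Lambda$. Since $\mathsf O_u$ contracts $L^4$,
$$\|\tau-\sigma^2\|_2\le\|\nabla\tau\|_2\le2\Lambda\|\nabla A\|_4\le\Delta .$$
Stein's bound $E|\tau/\sigma^2-1|$ for the Wasserstein distance gives the second claim.

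Next, $EA^4=3E(\tau A^2)$ implies $\|A^2\|_2\le3(\sigma^2+\Delta)$. The first claim follows from $EA^4-3\sigma^4=3E\{(\tau-\sigma^2)A^2\}$. ∎

**Lemma 2.** *Let $A=\sum_jw_j(t_j-Et_j)$ with deterministic $|w_j|\le1$, where $t$ may vary in a compact subset of $(0,1)$. If $\sigma^2=\mathrm{Var}A\ge cF^2$ and $\lambda=o(F)$, then $A/\sigma\xrightarrow{d}N(0,1)$.*

*Proof.* The variable $\ell(\zeta)=|Y|-qs$ has a density bounded by one and is $C$-Lipschitz in $\zeta$. For $0<u\le1$, let $\zeta^u=e^{-u}\zeta+(1-e^{-2u})^{1/2}\zeta'$, with $\zeta'$ an independent copy of $\zeta$. By (10),
$$E\{\ell(\zeta)-\ell(\zeta^u)\}^2\le2uE|\nabla\ell|^2\le Cu .$$
The signs of $\ell(\zeta)$ and $\ell(\zeta^u)$ therefore differ with probability at most $2x+Cu/x^2$ for every $x>0$. Taking $x=u^{1/3}$ gives $\|t_j-\mathsf O_ut_j\|_2\le Cu^{1/6}$. Treating degree one directly and the higher degrees by (12), we obtain
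$$\|A-\mathsf O_uA\|_2\le u\sigma+CFu^{1/6}\le Cu^{1/6}\sigma .$$

Differentiating the Gaussian kernel of $\mathsf O_u$ gives $\|\nabla^2\mathsf O_ut_j\|_{op}\le C/u$. By (13), $\mathsf O_uA$ has $\Lambda\le C\lambda/u$. Also,
$$E|\nabla\mathsf O_uA|^2=\sum_mme^{-2mu}\|A^{[m]}\|_2^2\le\sigma^2/u .$$
For fixed small $u$, Lemma 1 thus applies to $\mathsf O_uA$ with $\Delta=o(\sigma^2)$. Let $p\to\infty$ and then $u\to0$. ∎

**Lemma 3.** *Assume $n\to\infty$ and $\lambda\le F(\log p)^{-4}$. For each $h\in\mathcal C$ there is a statistic $\hat{\mathcal S}(h)$ with $E|\hat{\mathcal S}(h)-\mathcal S(h)|=o(F^2)$. Under (C2), there is also a statistic $\hat p_0$ with $E|\hat p_0-p_0|=o(p)$.*

*Proof.* First let $h$ have the form (4), and allow constants to depend on $f,g,m$. Put $\tilde A_I(f)=\sum_jf(Y_j)\prod_{i\in I}W_{ij}$. Each summand of $A_I(f)-\tilde A_I(f)$ is odd in each of two coordinates, so it has no component of degree zero or one. Since $|f(y/s)-f(y)|\le C|\log s|$, its $L^2$ norm is at most $C\nu^{-1/2}$ for large $\nu$. By (12),
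$$\|A_I(f)-\tilde A_I(f)\|_2\le CF\nu^{-1/2},\qquad\|\tilde A_I(f)\|_2\le CF .$$
Replacing $A_I$ by $\tilde A_I$ in (5) therefore costs at most $CF^2\nu^{-1/2}$ in $L^1$.

Given $Y=(Y_1,\dots,Y_p)$, the products $\tilde A_I(f)\tilde A_I(g)$ are independent with common mean
$$H(Y)=\sum_{j,k}\sigma_{jk}^mf(Y_j)g(Y_k).$$
Each factor is a Gaussian polynomial of degree $m$ with conditional second moment at most $CF^2$. By hypercontractivity, each product has conditional variance at most $CF^4$. Their average is thus within $CF^2\nu^{-1/2}$ of $H(Y)$ in $L^2$.

Finally, $EH(Y)=\mathcal S(h)$ and $|\partial_jH|\le Cd_j$. Hence $\mathrm{Var}H(Y)\le C\lambda^2F^2$ by (9) and (13). For every fixed linear combination $h$ of the functions (4), we conclude that
$$E|\hat{\mathcal S}(h)-\mathcal S(h)|\le C_h(\nu^{-1/2}+\lambda/F)F^2\qquad\text{for }\nu\ge C_h. \tag{15}$$

These combinations are dense in $\mathcal C$. Indeed, let a finite signed measure $\mathfrak n$ annihilate them. By bounded convergence, we may take $f(x)=e^{iux}$ and $g(x)=e^{iu'x}$, which gives
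$$\int\rho^{m-2}e^{-uu'\rho}e^{i(u\theta+u'\theta')}\,d\mathfrak n=0\qquad\text{for all }m\ge2 .$$
By the Weierstrass theorem, $\rho^{m-2}e^{-uu'\rho}$ can be replaced by any continuous function of $\rho$. The Fourier transform of $\mathfrak n$ then vanishes, so $\mathfrak n=0$. The Hahn–Banach theorem gives density.

For general $h$, fix combinations $h^{(l)}$ with $\|h-h^{(l)}\|_\infty\le1/l$. Set $\hat{\mathcal S}(h)=\hat{\mathcal S}(h^{(l)})$ for the largest $l\le\nu$ such that
$$C_{h^{(l)}}\{\nu^{-1/2}+(\log p)^{-4}\}\le1/l,$$
and set it to zero if there is no such $l$. Then $l\to\infty$, and by (15) the $L^1$ error is at most $2F^2/l$.

For $p_0=\sum_j\omega(\theta_j)$, the same density argument approximates $\omega$ uniformly by functions $Ef(\theta+Z)$ with $f\in C_c^\infty$. By (11),
$$E\Big|\sum_jf(T_j)-\sum_jEf(Y_j)\Big|\le C_f\,p\{\nu^{-1/2}+(\lambda/p)^{1/2}\}.$$
Take $\hat p_0=\sum_jf(T_j)$, with $f$ selected by the same rule. ∎

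In Lemmas 4–6 we assume $\log p=o(n)$. The bounds in (14) are then smaller than every power of $1/p$.

**Lemma 4.** *The function $\psi$ in (6) has the following properties.*

*(i) $\int|\psi|\le C$, $\int\psi^2\le CK$, and $(1+x^2)|\psi^{(i)}(x)|\le CK^{i+1}$ for $i=0,1,2$.*

*(ii) $|\int\psi g-g(z)+g(-z)|\le o(1)\,\mathrm{Lip}(g)$ for every Lipschitz function $g$.*

*(iii) The function $\tilde b(\theta)=E\{s\psi(T)\}$ satisfies $\sup_\theta|\tilde b(\theta)-b(\theta)|=O(p^{-3})$.*

*Proof.* Let $\beta$ have density $\nu y^{\nu-1}$ on $(0,1)$, independently of everything else. Parts (i) and (ii) hold because $\mathcal K$ is a Schwartz function with integral one, $q\beta$ is bounded, $K\to\infty$ and $E|q\beta-z|\to0$.

For (iii), put $g_\theta(x)=E\{s^2\phi(sx-\theta)\}$ and $\mathcal K_K(x)=K\mathcal K(Kx)$. Then
$$\tilde b(\theta)=\int\psi g_\theta=E\{(g_\theta*\mathcal K_K)(q\beta)-(g_\theta*\mathcal K_K)(-q\beta)\}.$$
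For fixed $s$, the Fourier transform of $x\mapsto s^2\phi(sx-\theta)$ has modulus $se^{-u^2/(2s^2)}$. Fourier inversion gives
$$\|g_\theta*\mathcal K_K-g_\theta\|_\infty\le E\{s^2e^{-K^2/(2s^2)}\}\le e^{-K^2/8}+E\{s^21(s>2)\}=O(p^{-3}).$$

Weighting by $s^2$ changes the law of $\nu s^2$ from $\chi_\nu^2$ to $\chi^2_{\nu+2}$. Since $\beta^2\sim\mathrm{Beta}(\nu/2,1)$, multiplication by $\beta^2$ changes it back to $\chi^2_\nu$. Therefore
$$E\{g_\theta(q\beta)-g_\theta(-q\beta)\}=E\{\phi(qs-\theta)-\phi(qs+\theta)\}=b(\theta).\qquad∎$$

Define $f_\theta(\zeta)=\psi(T)U_1=\psi(Y/s)W_1/s$, where $W_1$ is now the first coordinate of the generic vector $W$. This function is odd in $W_1$, and the coordinates of $W$ are exchangeable. Hence
$$f_\theta^{[0]}=0,\qquad f_\theta^{[1]}=\tilde b(\theta)W_1. \tag{16}$$

**Lemma 5.** *$EQ=B+\mathcal S(h_3)+o(F^2)$.*

*Proof.* Consider two variables with parameters $(\theta,\theta',\rho)$ and sample correlation $r$. It suffices to prove, uniformly, that
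$$E\{\psi(T)\psi(T')\eta(r)\}=\rho\,b(\theta)b(\theta')+\rho^2\{h_3(\theta,\theta',\rho)+o(1)\}+O(p^{-3}). \tag{17}$$

Let $|\rho|\le7/8$. Given $W$ and $W'$, the pair $(T,T')$ has density $ss'\phi_\rho(sx-\theta,s'x'-\theta')$, whose Lipschitz constant is at most $C(s+s')^3$. Apply Lemma 4(ii) in each variable, using $\int|\psi|\le C$. Since $s-1$, $s'-1$ and $r-\rho$ tend to zero in every moment, we obtain, uniformly,
$$\begin{aligned}E\{\psi(T)\psi(T')\eta(r)\}&=\eta(\rho)\Gamma(\theta,\theta',\rho)+o(1),\\ e_{\theta,\theta'}(\rho):=E\{\psi(T)\psi(T')r\}&=\rho\,\Gamma(\theta,\theta',\rho)+o(1).\end{aligned} \tag{18}$$
For $|\rho|>7/8$, the left side of (17) is $O(p^{-3})$ by (14). Also, $b(\theta)b(\theta')=\Gamma(\theta,\theta',0)+o(1)$. This proves (17) for $|\rho|\ge1/4$.

For $|\rho|<1/4$, replacing $\eta(r)$ by $r$ costs $O(p^{-3})$, by (14). Exchangeability and (10) give
$$e_{\theta,\theta'}(\rho)=\sum_{m\ge1}\rho^m\langle f_\theta^{[m]},f_{\theta'}^{[m]}\rangle .$$
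By the Cauchy–Schwarz inequality and (18), this series is bounded on the complex disc $|\rho|\le1/2$ by
$$\{e_{\theta,\theta}(1/2)\,e_{\theta',\theta'}(1/2)\}^{1/2}\le C.$$
The same argument bounds $\Gamma=\sum_{m\ge0}\rho^m\xi_\infty^{(m+1)}(\theta)\xi_\infty^{(m+1)}(\theta')/m!$ on that disc.

Along any sequence $(\theta,\theta')$, the analytic functions $e_{\theta,\theta'}(\rho)-\rho\Gamma(\theta,\theta',\rho)$ are therefore uniformly bounded, and they tend to zero on a real interval. By Vitali's theorem they tend to zero uniformly on $|\rho|\le1/3$. Cauchy's estimates show that their Taylor remainders after the linear term are $o(1)\rho^2$ on $|\rho|\le1/4$. By (16), this means
$$e_{\theta,\theta'}(\rho)=\rho\,\tilde b(\theta)\tilde b(\theta')+\rho\{\Gamma(\theta,\theta',\rho)-\Gamma(\theta,\theta',0)\}+o(1)\rho^2 .$$
Lemma 4(iii) now gives (17). ∎

**Lemma 6.** *If $\lambda\le F(\log p)^{-4}$, then $\mathrm{Var}\,Q=o(M^2)$, where $M=B+F^2$.*

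*Proof.* Put $D_i=\sum_j\psi(T_j)U_{ij}$ and
$$Q_0=\sum_{j,k}\psi(T_j)\psi(T_k)r_{jk}=\nu^{-1}\sum_{i=1}^\nu D_i^2 .$$
The vector $(D_1,\dots,D_\nu)$ is spherically symmetric, so $EQ_0^2=(\nu+2)ED_1^4/(3\nu)$. With $\sigma^2=ED_1^2=EQ_0$, it follows that
$$\mathrm{Var}\,Q_0\le2\sigma^4/\nu+|ED_1^4-3\sigma^4|. \tag{19}$$

We apply Lemma 1 to $D_1=\sum_jf_{\theta_j}(\zeta_j)$. The variable $U_1$ is independent of $T$, and $T$ has a density bounded by one. Lemma 4(i) and the chain rule give
$$\|f_\theta\|_2^2\le CK,\qquad K|\nabla f_\theta|+\|\nabla^2f_\theta\|_{op}\le CK^3(1+|W_1|)(1+s^{-3}).$$
For large $\nu$, these bounds also give the required weak differentiability.

By Lemma 4(iii), $\tilde B=\sum\sigma_{jk}\tilde b(\theta_j)\tilde b(\theta_k)=B+O(1/p)$. Apply (10) and (16) to $f_\theta$ and to each coordinate of its gradient. This yields $\sigma^2\le\tilde B+CKF^2\le CKM$ and
$$E|\nabla_GD_1|^2=\sum_{j,k}\sigma_{jk}E\langle\nabla f_{\theta_j}(\zeta_j),\nabla f_{\theta_k}(\zeta_k)\rangle\le\tilde B+CK^4F^2\le CK^4M .$$

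Moreover, $E\max_j|W_{1j}|^8\le CK^8$ and $E\max_js_j^{-24}\le2^{24}+Cpe^{-c\nu}\le C$. By (13),
$$\Lambda\le CK^4\lambda\le CF/K^4 .$$
Thus $\Delta\le CM/K^2$. Lemma 1 and (19) give
$$\mathrm{Var}\,Q_0\le C(K^2/\nu+1/K)M^2=o(M^2).$$

It remains to treat $Q_0-Q=\sum\psi(T_j)\psi(T_k)\{r_{jk}-\eta(r_{jk})\}$. By (14), the pairs with $|\sigma_{jk}|<1/4$ contribute at most $Cp^2K^2e^{-c\nu}=o(1)$ in $L^2$. Let $Q_1$ be the sum over the other pairs. Each $j$ has at most $16d_j$ partners in this sum, so
$$|\nabla_{\zeta_j}Q_1|\le CK^3d_j(1+s_j^{-1}).$$
By (9) and (13), $\mathrm{Var}\,Q_1\le CK^6\lambda^2F^2=o(F^4)$. ∎

The last lemma is the basis of the lower bound. It produces a signed distribution of signals that has a definite effect on $b$ but little effect on the data. For the use of polynomials in constructing least favorable priors, compare Cai and Low (2011).

**Lemma 7.** *There are $K_0$ and $C_1$, depending only on $t$ and $\theta_*$, with the following property. For every $\nu\ge1$ and every odd integer $K\ge K_0$, there is a signed measure $\mathfrak m$ on $[2\theta_*,2\theta_*+2K]$ with total variation $H\in[c,e^{C_1K^2}]$ such that*
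$$\int\frac{(\mathfrak m*\phi)^2(y)}{\phi(y-2\theta_*)}\,dy\le\frac CK,\qquad J:=\int b\,d\mathfrak m\ge c\min\Big(1,\frac{\sqrt\nu}K\Big).$$

*Proof.* Let $m=K^2$, and let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Define
$$x=\frac{e^{(y-q)/K}-1}{2e^5},\qquad\Pi(y)=\frac{\mathcal T_m(x)}{mx},\qquad g(y)=\phi(y-2\theta_*)\Pi(y)^2 .$$
Since $m$ is odd, $\Pi^2$ is a polynomial of degree less than $2m$ in $e^{(y-q)/K}$. The Chebyshev recursion bounds the sum of its absolute coefficients by $9^m$. For $0\le l<2m$,
$$\phi(y-2\theta_*)e^{ly/K}=e^{2\theta_*l/K+l^2/(2K^2)}\phi(y-2\theta_*-l/K).$$
Hence $g=\mathfrak m*\phi$ for a measure $\mathfrak m$ with the stated support and $H\le e^{C_1K^2}$.

Write $d=y-q$, and note that $x>-1$. If $x\le1$, then $|\mathcal T_m(x)|=|\sin(m\arcsin x)|$. This gives $|\Pi|\le\min\{1,(m|x|)^{-1}\}$, where $m|x|\ge cK\min(1,|d|)$. It also gives $|\Pi|\ge2/\pi$ for $|d|\le1/K$, and therefore $H\ge g(q)\ge c$. If $x>1$, then
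$$|\Pi|\le(2x)^m\le e^{-5K^2+Kd}\le e^{-K^2+d^2/16}.$$
In both cases,
$$|\Pi(y)|\le\frac{Ce^{d^2/12}}{1+K|d|}.$$
It follows that $\int\phi(y-2\theta_*)\Pi^4\,dy\le C/K$, which is the first inequality. It also follows that $g(y)\le C/K^2$ for $y\le0$.

Finally, $J=Eg(qs)-Eg(-qs)$, and $g\ge0$. The density of $\sqrt\nu(s-1)$ is bounded below on $[0,1]$, uniformly in $\nu$. Thus
$$J\ge cP(q|s-1|\le1/K)-C/K^2\ge c\min(1,\sqrt\nu/K)-C/K^2 .$$
The minimum is at least $1/K$, so the last term is absorbed when $K_0$ is large. ∎

## C Proof of Proposition 1

Let $0<x\le t/2$. Bound $t_j$ above and below by piecewise linear functions of $|Y_j|-qs_j$ with slope at most $2/x$, whose means are within $x/2$ of $Et_j$. By (13), the two resulting sums are $C\sqrt{\lambda p}/x$-Lipschitz in $G$. Gaussian concentration gives
$$P(|R-ER|>xp)\le2\exp(-cx^4p/\lambda)\le C_x(\lambda/p)^3 .$$

Put $\mathcal E=ER\cdot\{\mathrm{FDP}(t)-\gamma\}-L$, so that $|\mathcal E|\le2p$. If $|R-ER|\le xp$, then $ER\ge pt$ gives
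$$|\mathcal E|=|L|\,|ER/R-1|\le2x|L|/t .$$
Therefore $E\mathcal E^2\le Cx^2v+C_x\lambda^3/p$. Since $\lambda^2\le F^2\le v/c_0$ and $\lambda=o(p)$, letting $p\to\infty$ and then $x\to0$ gives $E\mathcal E^2=o(v)$. This proves (2). Asymptotic normality follows from Lemma 2 applied to $L$. ∎

## D Proof of Theorem 1 and Corollary 1

### Part (a) and Corollary 1

The normalized Hermite coefficients of $1(|\theta+Z|\ge z)$ are $\xi_\infty^{(m)}(\theta)/\sqrt{m!}$. This indicator is continuous in $\theta$ as an element of $L^2$, and its variance vanishes as $|\theta|\to\infty$. The Cauchy–Schwarz inequality then shows that $h_0,h_1,h_2\in\mathcal C$.

The linear component of $t_j$ is $b(\theta_j)Z_j$, and
$$\|t_j-1(|Y_j|\ge z)\|_2^2\le E|qs-z|\to0.$$
By (10), uniformly in $j$ and $k$,
$$\mathrm{Cov}(t_j,t_k)=\sigma_{jk}b(\theta_j)b(\theta_k)+\sigma_{jk}^2\{h_0(\theta_j,\theta_k,\sigma_{jk})+o(1)\}. \tag{20}$$
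Under (C2), $L=\sum_j\{\omega(\theta_j)-\gamma\}t_j$. Since $b(0)=0$, summing (20) proves (3).

The linear component of $L$ has variance $\gamma^2B$, and $\gamma\ge c_0t$. Together with (C3), this gives $B+F^2\le Cv$. Lemmas 5 and 6 now yield
$$Q=B+\mathcal S(h_3)+o_P(v).$$
By Lemma 3, each $\hat{\mathcal S}$ in (8) has error $o_P(v)$. By (11) and Lemma 3, $R/ER\to1$ and $\hat\gamma-\gamma\to0$ in probability. Comparing (3) with (8), we obtain $\hat v/v\to1$ in probability. Proposition 1 completes the proof of part (a) and of Corollary 1. ∎

### Common setting for parts (b) and (c)

Let $p_1=2\lfloor p/4\rfloor$. The null variables are independent standard normal, and they are independent of the other variables. Since $\gamma\le p_0/p$,
$$v\ge(1-\gamma)^2p_0t(1-t)\ge\{1/8-o(1)\}\,t(1-t)\,p .$$
Thus (C3) holds for large $p$ whenever $F^2\le5p/4$. Also, $\gamma\ge t/2$.

### Part (b)

We use the second moment method for mixtures (Ingster and Suslina, 2003). Pass to a subsequence on which $\log p\ge c\nu$, and put $\delta'=\min\{1/5,(1/2-\delta)/2\}$.

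Apply Lemma 7 with $K$ the smallest odd integer that is at least $\max(K_0,a\sqrt\nu)$. For a sufficiently small constant $a>0$,
$$H^2\le Cp^{\delta'},\qquad a\sqrt\nu\le K\le C\sqrt\nu,\qquad J\ge c .$$
Set $\rho=\kappa H^2/p$, where $\kappa\in(0,1)$ is a constant chosen below.

**Step 1: two priors.** Draw $(u_j,\vartheta_j)$ independently for $j\in\mathcal H_1$ as follows. With probability $1/2$, let $\vartheta_j=2\theta_*$ and let $u_j$ be a uniform sign. Otherwise, draw $\vartheta_j$ from $|\mathfrak m|/H$ and let $u_j$ be the sign of $\mathfrak m$ at $\vartheta_j$. Independently, draw $\mathsf f_0\sim N(0,1)$ and $\mathsf f\sim N(0,I_\nu)$.

- Under prior 0, the covariance matrix on $\mathcal H_1$ is $I$, and $\sqrt n\mu_j=\vartheta_j+\sqrt\rho\,u_j\mathsf f_0$.
- Under prior 1, the covariance matrix on $\mathcal H_1$ is $I+\rho uu^T$, and $\sqrt n\mu_j=\vartheta_j$.

Under both priors, $\lambda\le Cp^{\delta'}$ and $F^2=p+O(p^{2/5})$. Moreover, $\max_j|\theta_j-\vartheta_j|=o_P(1)$. With probability tending to one, the parameters therefore lie in $\mathcal P(\varepsilon_p)$ and satisfy the assumptions of Proposition 1.

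**Step 2: the variances differ.** The function $\xi$ is Lipschitz. By the law of large numbers, each of $ER/p$, $\gamma$ and the diagonal part of $v/p$ is within $o_P(1)$ of a deterministic sequence that is the same under both priors. These sequences are bounded above and away from zero.

Under prior 0, $v$ has no off-diagonal part. Under prior 1, (10) shows that the off-diagonal part is
$$\frac{\gamma^2\rho}{1+\rho}\Big\{\sum_{j\in\mathcal H_1}u_jb(\theta_j)\Big\}^2+O(p\rho+p^2\rho^2).$$
Here $|\theta_j-\vartheta_j|\le CK\rho$ and $E\{u_jb(\vartheta_j)\}=J/(2H)$. Hence
$$\sum_{j\in\mathcal H_1}u_jb(\theta_j)=\frac{p_1J}{2H}+O_P(\sqrt p+pK\rho)=\{1+o_P(1)\}\frac{pJ}{4H}.$$
The off-diagonal part is thus $\{1+o_P(1)\}\gamma^2\kappa J^2p/16$. By (2), there are deterministic numbers $v_p^{(0)}$ and $v_p^{(1)}\ge(1+c)v_p^{(0)}$ such that, under prior $i$,
$$\mathrm{Var}\{\mathrm{FDP}(t)\}=\{1+o_P(1)\}\,v_p^{(i)}. \tag{21}$$

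**Step 3: the data cannot separate the priors.** In this step, $Y_j$ and $W_j$ are the Helmert coordinates before division by $\sigma_j$, so they are equivalent to the data. Under both priors we can write
$$Y_j=\vartheta_j+\sqrt\rho\,u_j\mathsf f_0+N(0,1),\qquad j\in\mathcal H_1 .$$
The vector $W_j$ is $N(0,I_\nu)$ under prior 0 and $\sqrt\rho\,u_j\mathsf f+N(0,I_\nu)$ under prior 1. All noise terms are independent.

Let $\mathbb P_i$ be the joint law of $\mathsf f_0$ and the data under prior $i$. The law of $(\mathsf f_0,Y)$ is the same under both, so
$$\frac{d\mathbb P_1}{d\mathbb P_0}=E_{\mathsf f}\prod_{j\in\mathcal H_1}E_{u_j}\Big[\exp\{\sqrt\rho\,u_j\langle\mathsf f,W_j\rangle-\rho|\mathsf f|^2/2\}\,\Big|\,Y_j,\mathsf f_0\Big].$$
Let $\mathcal L$ be this expression with the indicator of $\{|\mathsf f_0|\vee|\mathsf f|\le\log p\}$ inserted. The discarded mass is $o(1)$, because $\nu\le C\log p$.

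Put $\iota(\mathsf f_0)=E[\{E(u_j\mid Y_j,\mathsf f_0)\}^2\mid\mathsf f_0]$. When $\mathsf f_0=0$, the density of $Y_j$ is at least $\phi(y-2\theta_*)/2$, and $E\{u_j\phi(y-\vartheta_j)\}=(\mathfrak m*\phi)(y)/(2H)$. Lemma 7 therefore gives $\iota(0)\le C/(KH^2)$. In general,
$$\iota(\mathsf f_0)=\sup_{|g|\le1}E\{2u_jg(Y_j)-g(Y_j)^2\mid\mathsf f_0\}.$$
The conditional law of $(u_j,Y_j)$ is within $\sqrt\rho\,|\mathsf f_0|$ in total variation of its law at $\mathsf f_0=0$. Thus $\iota(\mathsf f_0)\le\iota(0)+C\sqrt\rho\,|\mathsf f_0|$. For small $\kappa$, large $p$ and $|\mathsf f_0|\le\log p$, we obtain
$$p\rho\,\iota(\mathsf f_0)\le\frac{C\kappa}K+Cp^{-1/5}\log p\le\frac1{2\sqrt\nu}.$$

Let $\mathsf f'$ be an independent copy of $\mathsf f$, and put $x=\rho\langle\mathsf f,\mathsf f'\rangle$. Integrating over $W$ and then over $Y$ gives
$$\mathbb E_0\mathcal L^2=E\big[\{\cosh x+\iota(\mathsf f_0)\sinh x\}^{p_1};\ |\mathsf f_0|\vee|\mathsf f|\vee|\mathsf f'|\le\log p\big].$$
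We have $\cosh x+\iota\sinh x\le\exp(x^2/2+\iota|x|)$. On the truncation event, $px^2\le p\rho^2\log^4p=o(1)$. Consequently,
$$\mathbb E_0\mathcal L^2\le\{1+o(1)\}E\exp\frac{|\langle\mathsf f,\mathsf f'\rangle|}{2\sqrt\nu}\le\{2+o(1)\}\Big(1-\frac1{4\nu}\Big)^{-\nu/2}\le4 .$$
Hence $\mathbb P_1(\mathcal A)\le2\mathbb P_0(\mathcal A)^{1/2}+o(1)$ for every event $\mathcal A$.

Suppose a uniformly consistent estimator existed, and let $\mathcal A$ be the event that it exceeds $(v_p^{(0)}v_p^{(1)})^{1/2}$. By (21), $\mathbb P_0(\mathcal A)\to0$ and $\mathbb P_1(\mathcal A)\to1$. This is a contradiction. ∎

### Part (c)

Pass to a subsequence on which $\varepsilon_p\ge\varepsilon$ for some $\varepsilon\in(0,1]$. Give the variables in $\mathcal H_1$ unit variances and common correlation $\rho=\varepsilon/\sqrt p$. For large $p$,
$$\lambda\le1+\varepsilon\sqrt p/2\le\varepsilon F,\qquad F^2\le5p/4 .$$

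Uniformly in $\nu$, we have $b(2\theta_*)\ge c$, and $b(\theta)\to0$ as $\theta\to\infty$. The mean value theorem provides a bounded $a\ge2\theta_*$ with $|b'(a)|\ge c$. In the first model, half of the signals equal $a$ and half equal $-a$. In the second model, every signal is increased by $\sqrt\rho$. Both models belong to $\mathcal P(\varepsilon_p)$ and have the same covariance matrix.

Since $b$ is odd and $b''$ is bounded, $\sum_jb(\theta_j)$ equals zero in the first model and $p_1\sqrt\rho\,\{b'(a)+o(1)\}$ in the second. Hence
$$B=(1-\rho)\sum_jb(\theta_j)^2+\rho\Big\{\sum_jb(\theta_j)\Big\}^2$$
is $O(p)$ in both models and increases by at least $cp$ from the first to the second.

The quantities $\gamma$ and $ER/p$ change by $o(1)$, and each summand of $L$ changes by $o(1)$ in $L^2$. By (12), the part of $v$ of degree at least two changes by $o(p)$. By Proposition 1, the two variances of FDP have ratio at least $1+c$.

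On the other hand, the likelihood ratio of the two models has second moment
$$\exp\{\rho p_1/(1-\rho+\rho p_1)\}\le e .$$
The testing argument of part (b) rules out a consistent estimator. ∎

## E Proof of Theorem 2

Put $N(x)=V(x)-p_0x$. Since $\alpha R(\hat t)=p\hat t$,
$$R(\hat t)\{\mathrm{FDP}(\hat t)-\alpha p_0/p\}=N(\hat t). \tag{22}$$

**Step 1: locating the threshold.** The function $\Psi(x)=ER(x)/p$ is continuous. It is concave because the likelihood ratio of $|T_j|$ relative to the null is nondecreasing. The power assumption shows that $\alpha\Psi(x)-x$ has a zero $t^*\in[x_0+c_0,\alpha]$. By concavity, on $[x_0,1]$ this function has the sign of $t^*-x$ and modulus at least $c_0|x-t^*|$.

Let $d=\varepsilon^{3/5}$. By (11), $\mathrm{Var}\{R(x)/p\}\le\varepsilon^2$. Apply Chebyshev's inequality at $O(1/d)$ points between which $\Psi$ increases by at most $c_0d/3$. By monotonicity,
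$$P\Big(\sup_x|R(x)/p-\Psi(x)|\ge c_0d\Big)\le C\varepsilon^2/d^3\to0 .$$
Thus $P(|\hat t-t^*|\le d)\to1$.

**Step 2: replacing $\hat t$ by $t^*$.** A null test is an even function of $\zeta_j$. By (12),
$$\|N(x)-N(x')\|_2\le F|x-x'|^{1/2}. \tag{23}$$
Divide $[t^*-d,t^*+d]$ dyadically, down to level $\lceil\log_2p\rceil$. At each level, (23) bounds the $L^2$ norm of the largest increment by $F\sqrt{2d}$. Within a finest interval, the monotonicity of $V$ keeps $N$ within one of the range of its two endpoint values. Therefore
$$\Big\|\sup_{|x-t^*|\le d}|N(x)-N(t^*)|\Big\|_2\le CF\sqrt d\,\log p+1=o(F).$$
Hence $N(\hat t)=N(t^*)+o_P(F)$.

**Step 3: normality.** For a null test at threshold $t^*$,
$$E\{t_j(Z_j^2-1)\}=2E\{qs\,\phi(qs)\}\ge c .$$
The component of degree two in (10) gives $\mathrm{Var}N(t^*)\ge c\sum_{j,k\in\mathcal H_0}\sigma_{jk}^2\ge cF^2$. By Lemma 2, $N(t^*)/\|N(t^*)\|_2\xrightarrow{d}N(0,1)$.

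**Step 4: studentization.** Write $h_{2,x}$ for $h_2$ at threshold $x$. For each fixed $x\in(0,1)$, (20) and Lemma 3 give, uniformly in the parameters,
$$E|\hat{\mathcal S}(h_{2,x})-\mathrm{Var}N(x)|=o(F^2).$$
We can therefore choose a deterministic $l\to\infty$ so slowly that the sum of these errors over $x\in\{1/l,\dots,(l-1)/l\}$ is $o(F^2)$.

Let $\hat\sigma_V^2=\hat{\mathcal S}(h_{2,x})\vee1$ at the grid point nearest to $\hat t$. By (23) and Steps 1 and 3, $\hat\sigma_V/\|N(t^*)\|_2\to1$ in probability. Combining this with (22) and Steps 2 and 3 completes the proof. ∎
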